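# Neutral Mechanisms under Privacy-Preserving Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner decides on a binary public good from reports that are randomly flipped to protect privacy. Types are independent and equally likely to be high or low. We ask which *neutral* rule, meaning one that treats the two outcomes symmetrically, is least sensitive to the noise at a given revenue target in a large economy. Suppose that the flip probability is at least $(3-\sqrt3)/6\approx0.211$, or that the target is at most halfway from dictatorship to majority. Then the answer is asymptotically unique: it is majority voting in which a single agent holds a specified number of votes, of order $\sqrt n$. Some such condition is necessary, since with little noise and a target near the maximum a seven-member council does better. We also find the asymptotic frontier for lotteries over neutral rules at all parameters, and the asymptotic tradeoff between efficiency and Condorcet cycles for neutral rules on three alternatives.

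## 1 Introduction

Pourbabaee and Echenique (2025) study the provision of a public good when each agent's binary report is flipped with probability $\delta$ before the planner sees it. The flips protect privacy, but they may also change the decision. The probability of such a change is the *noise sensitivity* of the rule. The authors minimize it subject to a revenue target, and their solution moves the threshold of majority rule away from one half.

That solution gains robustness by favoring one outcome. As the target falls, the good is provided almost always, or almost never. A planner may be unable to prejudge the question in this way. How much robustness can she obtain with a rule that favors neither outcome, and what does the best such rule look like?

By May's (1952) theorem, majority is the only monotone rule for an odd electorate that is both anonymous and neutral. The threshold rules keep anonymity and give up neutrality. We examine the opposite choice. The candidates now include arbitrary voting weights, committees and multi-tier systems. Among them, revenue and social surplus are both increasing functions of one number, the rule's *efficiency* $r$. In a large economy, $r$ runs from $0$ for a dictatorship to $1$ for majority.

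Our first theorem solves the large-economy problem when $\delta\ge(3-\sqrt3)/6$ or $r\le1/2$. The first condition covers every differential privacy guarantee $\varepsilon\le1.31$. The planner should give one agent, the *chair*, about $\sqrt{2n\ln(1/r)}$ votes, and everyone else one vote. Every asymptotically optimal rule agrees with such a rule with probability tending to one. Thus, although the agents are ex ante identical, robustness requires that exactly one of them be singled out.

Our second theorem shows that this conclusion does not hold at all parameters. If $63/64\le r<1$ and $\delta$ is small enough, it is strictly better to appoint a council of seven that intervenes only when unanimous. No fixed number of privileged agents suffices for all $r$ and $\delta$. We do not determine the optimal deterministic rule when $\delta<(3-\sqrt3)/6$ and $r>1/2$.

Our third theorem allows the planner to draw a neutral rule by public lottery, and it applies to all $\delta$ and $r$. She then needs only a chair rule and simple majority. Finally, the case $\delta=1/3$ of the first theorem gives a sharp quantitative form of Arrow's theorem for neutral rules on three alternatives.

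**Related Literature.** The model and the optimization problem are those of Pourbabaee and Echenique (2025), with neutrality added. Their analysis works with anonymous rules, for which the Majority is Stablest theorem of Mossel, O'Donnell and Oleszkiewicz (2010) applies directly.

The two endpoints of our frontier are well understood. Dictatorships are the stablest unbiased rules (Witsenhausen, 1975), and majority is asymptotically stablest among unbiased rules with small influences (Mossel et al., 2010). Friedgut, Kalai and Naor (2002), and the quantitative Arrow theorems of Kalai (2002), Mossel (2012) and Keller (2012), describe rules near the dictatorial end. These results do not give the curve between the endpoints. Sums with one large weight and many small ones also arise in refinements of Khintchine's inequality (König, Schütt and Tomczak-Jaegermann, 1999), which bear on the degree-one Fourier weight only.

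Our reduction to a Gaussian problem uses known tools. One is the two-function Majority is Stablest theorem of Dinur, Mossel and Regev (2009), which rests on Borell (1985). The other is a regularity lemma due to O'Donnell, Servedio, Tan and Wan, which Jones (2016) presents and combines with Majority is Stablest. The reduction leaves an arbitrary number of influential agents, who may interact in an arbitrary way. Our contribution is the optimization over those interactions.

## 2 Model

### 2.1 Mechanisms and Noisy Reports

There are $n$ agents, with type profile $x$ uniform on $\{-1,+1\}^n$. Agent $i$ values the good at $(b+x_i)/2$, where $b\in[0,1]$, and has quasilinear utility. Reports are flipped independently with probability $\delta\in(0,1/2)$, which gives $\varepsilon$-differential privacy with $e^\varepsilon=(1-\delta)/\delta$. Under truthful reporting the planner receives a noisy copy $y$ of $x$. She applies a *rule* $f:\{-1,+1\}^n\to\{0,1\}$ to $y$ and collects transfers.

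We write $F=2f-1$ and $\nu=\sum_ix_i$, and set
$$\rho=1-2\delta,\qquad \sigma=\sqrt{1-\rho^2},\qquad \alpha=\sqrt{\frac{\delta}{1-\delta}}=\frac{1-\rho}{\sigma}.$$

### 2.2 Quantifications

The noise sensitivity of $f$ is
$$\mathsf{NS}_\delta[f]=\mathsf P\big(f(x)\ne f(y)\big)=\tfrac12\big(1-\mathsf E[F(x)F(y)]\big).$$

A rule is *implementable* if some transfers make it Bayes–Nash incentive compatible and interim individually rational. Pourbabaee and Echenique (2025, Proposition 2 and its proof) show that this holds exactly when $\mathsf E[f x_i]\ge0$ for all $i$. They also show that the largest expected payment of agent $i$ is $\rho\,\mathsf E[fx_i]+\frac{b-1}2\mathsf E[f]$. Expected revenue and surplus are therefore
$$\mathsf R_\delta[f]=\rho\,\mathsf E[f\nu]+\frac{n(b-1)}2\mathsf E[f],\qquad \mathsf S_\delta[f]=\frac\rho2\,\mathsf E[f\nu]+\frac{nb}2\mathsf E[f].$$
(The revenue formula in their arXiv version omits the factor $n$. For our rules this changes only a constant.)

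### 2.3 Neutrality

A rule is *neutral* if $F(-x)=-F(x)$ for all $x$. Then $\mathsf E[f]=1/2$, so revenue and surplus are increasing affine functions of the *efficiency*
$$\mathsf{Eff}[f]=\frac{\mathsf E[F\nu]}{\mathsf E|\nu|}\le1 .$$
When $b=1$, this is the fraction of the maximal revenue that $f$ raises. When $b=0$, it is the fraction of the maximal surplus. A target for either objective leads to the program
$$\mathcal V_n(r,\delta)=\min\big\{\mathsf{NS}_\delta[f]:\ f\text{ neutral and implementable},\ \mathsf{Eff}[f]\ge r\big\}.\tag{2.1}$$

## 3 Main Results

### 3.1 Revenue and Noise Sensitivity

**Notation.** Let $\varphi$ and $\Phi$ be the standard Gaussian density and distribution function, and let $G=2\Phi-1$. For $w\in[0,1]$, put $\tau(w)=\sqrt{-2\ln w}\in[0,\infty]$ and
$$M_\delta(w)=\frac2\pi\int_0^\alpha\frac{w^{1+z^2}}{1+z^2}\,dz,\qquad N_\delta(w)=\delta+(1-\delta)M_\delta(w)-\frac{2\delta}\pi\int_0^{1/\alpha}\frac{w^{1+z^2}}{1+z^2}\,dz .$$

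**Definition 1.** The *chair rule* with chair $i$ and weight $t\ge0$ is
$$c_{i,t}(x)=\mathbf 1\Big\{t\sqrt n\,x_i+\sum_{j\ne i}x_j>0\Big\},$$
except that ties are decided by $x_n$.

Chair rules are neutral and monotone, and hence implementable.

**Theorem 1.** *Fix $\delta\in(0,1/2)$ and $r\in(0,1)$, and suppose that*
$$\delta\ge\frac{3-\sqrt3}6\qquad\text{or}\qquad r\le\frac12 .\tag{3.1}$$

1. *As $n\to\infty$, $\mathcal V_n(r,\delta)\to N_\delta(r)$. The limit is attained by feasible chair rules with weight $\tau(r)+o(1)$.*
2. *If the rules $f_n$ are feasible in (2.1) and $\mathsf{NS}_\delta[f_n]\to N_\delta(r)$, then there are agents $i_n$ such that $\mathsf P\big(f_n(x)\ne c_{i_n,\tau(r)}(x)\big)\to0$.*

The function $N_\delta$ increases from $\delta$, the noise sensitivity of a dictatorship, to $\arccos(\rho)/\pi$, that of majority. The optimal weight does not depend on $\delta$. At $r=1/2$, for example, the chair holds about $1.18\sqrt n$ votes and is overruled about 12% of the time.

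In our normalization, the threshold rules of Pourbabaee and Echenique have limiting noise sensitivity $M_\delta(r)$. At $\delta=1/4$ and $r=1/2$, this is about $0.16$, against $0.31$ for the best neutral rule. Moreover $M_\delta'(1)>0$, while $N_\delta'(1)=0$. A small sacrifice of revenue therefore buys a first-order gain in robustness by shifting the threshold, but only a second-order gain by appointing a chair.

### 3.2 Councils

Condition (3.1) cannot be dropped. Say that a rule has *at most $m$ privileged agents* if it is invariant under all permutations of some set of $n-m$ agents.

**Theorem 2.**

1. *For each $r\in[63/64,1)$ and all sufficiently small $\delta$, we have $\limsup_n\mathcal V_n(r,\delta)<N_\delta(r)$. The improvement is achieved with seven privileged agents.*
2. *For each $m\ge1$ there is an $r\in(0,1)$ with the following property. For all sufficiently small $\delta$, every sequence of feasible rules $f_n$ with at most $m$ privileged agents satisfies $\liminf_n\mathsf{NS}_\delta[f_n]>\limsup_n\mathcal V_n(r,\delta)$.*

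The better rule gives a block of votes to a council, to be cast only if its members agree. Near full efficiency, a chair intervenes often and by a little, while a council intervenes rarely and decisively.

### 3.3 Lotteries

Suppose that the planner publicly draws a neutral implementable rule before types and flips are realized. Efficiency and noise sensitivity are averaged over the draw. Let $\mathcal V_n^{\rm lot}(r,\delta)$ be the resulting value of (2.1), and let $\check N_\delta$ be the largest convex function below $N_\delta$ on $[0,1]$.

**Theorem 3.** *For all $\delta\in(0,1/2)$ and $r\in(0,1)$, we have $\mathcal V^{\rm lot}_n(r,\delta)\to\check N_\delta(r)$. There is an $r^*=r^*(\delta)\in(0,1)$ such that a chair rule attains this limit when $r\le r^*$. When $r>r^*$, the limit is strictly below $N_\delta(r)$, and it is attained by a lottery between majority and the chair rule with weight $\tau(r^*)$.*

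In particular, the limit points of $\mathcal V_n(r,\delta)$ always lie between $\check N_\delta(r)$ and $N_\delta(r)$.

Section 4 develops the tools, and Section 5 proves the theorems. Section 6 applies Theorem 1 to Condorcet cycles.

## 4 Noise in Neutral Rules

### 4.1 Committee Rules

Let $Z,Z'$ be standard Gaussians with correlation $\rho$. For bounded functions on $\mathbb R$, define
$$\langle g_1,g_2\rangle=\mathsf E[g_1(Z)g_2(Z')],\qquad \|g\|^2=\langle g,g\rangle .$$
This form is positive semidefinite because $\rho>0$. For a random function $B$, write $\operatorname{Var}(B)=\mathsf E\|B\|^2-\|\mathsf EB\|^2$.

For $a,a'\in[-\infty,\infty]$, put $H_a(z)=\operatorname{sgn}(z+a)$ and $K(a,a')=\langle H_a,H_{a'}\rangle$. The kernel $K$ is continuous on $[-\infty,\infty]^2$. Almost everywhere we have $H_{\pm\tau(w)}=B_w\pm A_w$, where
$$A_w(z)=\mathbf 1\{|z|<\tau(w)\},\qquad B_w(z)=\operatorname{sgn}(z)\,\mathbf 1\{|z|>\tau(w)\}.$$
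By symmetry, $\langle A_w,B_{w'}\rangle=0$. Set
$$s_0(w)=\|B_w\|^2+\|A_w\|^2,\qquad s(w)=\|B_w\|^2+\rho\|A_w\|^2 .$$

**Lemma 1.** *We have $s_0=1-2M_\delta$ and $s=1-2N_\delta$. The function $s_0$ is strictly concave. The function $s$ is strictly decreasing, satisfies $s'(0)=s'(1)=0$, and is first strictly concave and then strictly convex. Moreover, with $P=\sec^2\vartheta$,*
$$\langle B_w,B_{w'}\rangle=\frac2\pi\int_0^{\arcsin\rho}(ww')^{P}\cosh\big(P\sin\vartheta\;\tau(w)\tau(w')\big)\,d\vartheta,\tag{4.1}$$
*where the integrand is zero if $ww'=0$.*

The proof is in Appendix A.1.

Fix $m$ and an odd function $h:\{-1,+1\}^m\to[-\infty,\infty]$. The *committee rule* with shift $h$ is
$$F(x)=\operatorname{sgn}\Big(h(u)+n^{-1/2}\sum_{j>m}x_j\Big),\qquad u=(x_1,\dots,x_m),$$
with ties decided by $x_n$. It is neutral, and it is monotone if $h$ is. Let $v$ be the noisy copy of $u$, and let $W=e^{-h(u)^2/2}$. Since $\mathsf E[ZH_a(Z)]=2\varphi(a)$, the central limit theorem gives
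$$\mathsf{Eff}[f]\to\mathsf EW,\qquad \mathsf E[F(x)F(y)]\to\mathsf EK\big(h(u),h(v)\big).\tag{4.2}$$
A chair rule has $h(u)=\tau(w)u_1$, and its two limits are $w$ and $s(w)$.

### 4.2 Reduction to a Committee

Every neutral rule is asymptotically bounded by the expressions in (4.2), although the committee may grow with $n$.

Given a neutral rule and a set $J$ of agents, let $F_u$ be the restriction of $F$ to $x_J=u$. Define $h$ by $G(h(u))=\mathsf E[F_u]$. Neutrality makes $h$ odd. Write $u=x_J$, $v=y_J$ and $W=e^{-h(u)^2/2}$, and put
$$\zeta=\frac{\sum_{j\notin J}x_j}{\sqrt{n-|J|}},\qquad \Delta=\sqrt{2\pi}\;\mathsf E\Big[|\zeta+h(u)|\;\mathbf 1\{F\ne\operatorname{sgn}(\zeta+h(u))\}\Big].$$
Where $h(u)$ is infinite, the event in the indicator is empty and contributes zero.

**Proposition 1 (Reduction).** *For any sequence of neutral rules $f_n$, there are nonempty sets $J_n$ with $|J_n|=o(\sqrt n)$ such that*
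$$\mathsf E[F_n(x)F_n(y)]\le\mathsf EK\big(h_n(u),h_n(v)\big)+o(1),\qquad \mathsf{Eff}[f_n]=\mathsf EW_n-\Delta_n+o(1).$$
*If each $f_n$ has at most $m$ privileged agents, with $m\ge1$ fixed, one may take $|J_n|=m$.*

The proof is in Appendix A.2.

### 4.3 The Cost of a Variable Shift

A committee decides both the direction and the size of the shift. Under neutrality, the size is an even function of the reports. Any variation in it must therefore come from interactions among at least two reports, and noise damps such interactions by a factor of at most $\rho^2$.

For a random variable $W\in[0,1]$, define
$$Q(W)=\mathsf E\,s(W)-\sigma^2\operatorname{Var}(B_W).$$
As a function of the law of $W$, this is convex and weakly continuous.

**Lemma 2 (Parity).** *If $h$ is odd, then $\mathsf EK(h(u),h(v))\le Q(W)$.*

*Proof.* Expand $H_{h(u)}=\sum_S\widehat H(S)\prod_{i\in S}u_i$, where the coefficients are functions of $z$. Then
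$$\mathsf EK(h(u),h(v))=\sum_S\rho^{|S|}\|\widehat H(S)\|^2 .$$
The part of $H_{h(u)}$ that is even in $u$ is $B_W$, and the odd part is $\operatorname{sgn}(h(u))A_W$. The empty set contributes $\|\mathsf EB_W\|^2$. The other even sets contribute at most $\rho^2\operatorname{Var}(B_W)$, and the odd sets at most $\rho\,\mathsf E\|A_W\|^2$. These three terms add up to $Q(W)$. ∎

Since $s$ is not concave, variation in $W$ can raise $\mathsf Es(W)$. Our main estimate says that, under (3.1), this gain is smaller than the loss $\sigma^2\operatorname{Var}(B_W)$.

**Proposition 2.** *Let $r\in(0,1)$ and assume (3.1). If $W\in[0,1]$ and $\mathsf EW\ge r$, then $Q(W)\le s(r)$, with equality only if $W=r$ almost surely.*

The two cases of (3.1) need different arguments, which are given in Appendices A.3 and A.4.

## 5 Proof of the Main Results

### 5.1 Proof of Theorem 1

**Step (i): the value.** Write $\tau=\tau(r)$. By (4.2), a chair rule with any fixed weight below $\tau$ is feasible for large $n$. Letting the weight rise to $\tau$ slowly enough gives feasible rules whose noise sensitivity tends to $N_\delta(r)$.

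Conversely, let $f_n$ be feasible, and apply Proposition 1. Along any subsequence on which $W_n$ converges in law, the limit $W$ satisfies $\mathsf EW\ge r$. Along that subsequence, Lemma 2 and Proposition 2 give
$$\limsup\mathsf E[F_n(x)F_n(y)]\le Q(W)\le s(r)=1-2N_\delta(r).\tag{5.1}$$
Laws on $[0,1]$ form a compact set, so part 1 follows.

**Step (ii): the size of the shift.** Suppose also that $\mathsf{NS}_\delta[f_n]\to N_\delta(r)$. Then equality holds in (5.1) for every limit $W$. Hence $W_n\to r$ and $|h_n(u)|\to\tau$ in probability.

Feasibility now forces $\Delta_n\to0$. Since $\zeta$ is independent of $u$ and asymptotically Gaussian, it follows that
$$\mathsf P\big(F_n\ne\operatorname{sgn}(\zeta+\tau g_n(u))\big)\to0 .\tag{5.2}$$
Here $g_n=\operatorname{sgn}h_n$, except that $g_n(u)$ is the first coordinate of $u$ where $h_n(u)=0$. Thus $g_n$ is odd and takes values $\pm1$.

**Step (iii): the direction of the shift.** By (5.2),
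$$\mathsf E[F_n(x)F_n(y)]=\|B_r\|^2+\|A_r\|^2\,\mathsf E[g_n(u)g_n(v)]+o(1).$$
The left side tends to $s(r)$, and $\|A_r\|>0$. So $\mathsf E[g_n(u)g_n(v)]\to\rho$. Because $g_n$ is odd,
$$\mathsf E[g_n(u)g_n(v)]\le\rho-(\rho-\rho^3)\sum_{|S|\ne1}\widehat g_n(S)^2,$$
so the last sum tends to zero.

The theorem of Friedgut, Kalai and Naor (2002) states that a $\pm1$-valued function with Fourier weight at most $\eta$ outside degree one differs from some $\pm u_i$ with probability at most $C\eta$, for an absolute constant $C$. Apply it to $g_n$. If the minus sign occurred along a subsequence, then (5.2) would give $\mathsf E[F_nx_{i_n}]\to-G(\tau)<0$, contrary to implementability. So the sign is eventually positive. Part 2 follows from (5.2) and $|J_n|=o(\sqrt n)$. ∎

### 5.2 Proof of Theorem 2

We first expand the limiting noise sensitivity of a fixed committee rule as $\delta\to0$. From its definition, $M_\delta(w)=\frac2\pi\alpha w+O(\delta^{3/2})$ uniformly in $w$. Also $(1-K(a,a'))/2\to|G(a)-G(a')|/2$. Conditioning on whether zero, one or more committee reports are flipped gives
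$$\frac{1-\mathsf EK(h(u),h(v))}2=\frac2\pi\alpha\,\mathsf EW+\delta\,C(h)+o(\delta),\tag{5.3}$$
where
$$C(h)=\frac12\sum_i\mathsf E\big|G(h(u))-G(h(u^{(i)}))\big|$$
and $u^{(i)}$ is $u$ with coordinate $i$ flipped. For the chair rule of efficiency $r$, we have $C(h)=G(\tau(r))$.

A *council* of size $k\ge2$ and weight $t\in(0,\infty]$ has $h(u)=tu_1$ if $u_1=\dots=u_k$, and $h(u)=0$ otherwise. This shift is odd and monotone. Flipping $u_i$ changes it exactly when the other $k-1$ members agree. The council's limiting efficiency $r$ and its coefficient are therefore given by
$$1-r=2^{1-k}(1-e^{-t^2/2}),\qquad C(h)=k2^{1-k}G(t).$$
Weights rising slowly to $t$ give feasible rules, so (5.3) bounds $\limsup_n\mathcal V_n(r,\delta)$ from above.

As a function of $1-e^{-t^2/2}$, the quantity $G(t)^2$ vanishes at zero and has the decreasing derivative $2\sqrt{2/\pi}\,G(t)/t$. It is thus concave, which implies
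$$G(\tau(r))\ge2^{(1-k)/2}G(t).\tag{5.4}$$

**Part 1.** Take $k=7$. As $t$ ranges over $(0,\infty]$, the efficiency ranges over $[63/64,1)$. The council has coefficient $\frac7{64}G(t)$. By (5.4), the chair has coefficient at least $\frac8{64}G(t)$. Now apply (5.3).

**Part 2.** Choose $k$ with $k2^{1-k}<2^{-m}2^{(1-k)/2}$. Take $t=\infty$, so that $r=1-2^{1-k}$. Then
$$\limsup_n\mathcal V_n(r,\delta)\le\tfrac2\pi\alpha r+k2^{1-k}\delta+o(\delta).\tag{5.5}$$

Let $f_n$ be feasible with at most $m$ privileged agents, and use Proposition 1 with $|J_n|=m$. Pass to a subsequence that attains $\liminf_n\mathsf{NS}_\delta[f_n]$ and on which $h_n$ converges. The limit has $\bar w:=\mathsf EW\ge r$, and $W\le\bar w$ with probability at least $2^{-m}$.

Recall that $s=s_0-2\delta\|A_w\|^2$ and that $s_0$ is concave. Also, $\|A_w\|^2=\mathsf P(|Z|,|Z'|<\tau(w))$ decreases in $w$. Lemma 2 therefore gives
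$$\liminf_n\mathsf{NS}_\delta[f_n]\ge M_\delta(\bar w)+\delta\,2^{-m}\|A_{\bar w}\|^2 .$$
If $\bar w\ge r+\delta^{1/4}$, the first term exceeds $\frac2\pi\alpha r$ by at least a constant times $\delta^{3/4}$. Otherwise, by (5.4),
$$\|A_{\bar w}\|^2\ge G(\tau(r))-o(1)\ge2^{(1-k)/2}-o(1).$$
The error terms do not depend on the sequence $f_n$. In both cases the bound exceeds (5.5) for small $\delta$. ∎

### 5.3 Proof of Theorem 3

By Lemma 1, $N_\delta$ is strictly increasing, first strictly convex and then strictly concave, with zero derivative at both ends. Hence $\check N_\delta$ equals $N_\delta$ on an interval $[0,r^*]$ with $0<r^*<1$. On $(r^*,1)$ it is linear and strictly below $N_\delta$. By (4.2), the stated rules attain $\check N_\delta$.

For any sequence of neutral implementable rules, Proposition 1 and Lemma 2 give
$$\mathsf{NS}_\delta[f_n]\ge\mathsf EN_\delta(W_n)-o(1)\ge\check N_\delta(\mathsf{Eff}[f_n])-o(1),$$
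since $\check N_\delta$ is convex, increasing and continuous. This holds for every sequence, so the error is uniform over rules. Averaging over a lottery and applying Jensen's inequality proves the lower bound. ∎

## 6 Condorcet Cycles

The same program arises in a setting without noise. Let $n$ agents rank three alternatives independently and uniformly at random. Society compares each pair of alternatives by applying one neutral rule $f$ to the individual comparisons. These are the neutral procedures with strict outcomes that satisfy independence of irrelevant alternatives. Here $\mathsf{Eff}[f]$ is the expected margin by which the agents support a social comparison, as a fraction of the margin under majority.

Kalai (2002) shows that the social comparisons form a cycle with probability $(3\,\mathsf{NS}_{1/3}[f]-1)/2$. The value $\delta=1/3$ satisfies (3.1), and the lower bound in Theorem 1 does not use implementability. We obtain the following.

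**Corollary 1.** *Fix $r\in(0,1)$. Among neutral rules with efficiency at least $r$, the least probability of a Condorcet cycle on three alternatives converges, as $n\to\infty$, to*
$$\frac2\pi\int_0^{1/\sqrt2}\frac{r^{1+z^2}}{1+z^2}\,dz-\frac1\pi\int_0^{\sqrt2}\frac{r^{1+z^2}}{1+z^2}\,dz .$$
*Chair rules attain the limit.*

This curve joins Arrow's dictator, who never produces a cycle, to majority, which does so with probability about 8.8%. Giving up half of the efficiency of majority lowers that probability only to about 6.2%.

## 7 Conclusion

A planner who may not favor an outcome can gain robustness by favoring an agent. Under condition (3.1), a single chair is asymptotically the only optimal way to do so. With little noise and a target near the maximum, councils do better.

Two questions remain open. One is the deterministic optimum outside (3.1), including the boundary at which the chair ceases to be optimal. We do not claim that the constants in (3.1) are sharp. The other is whether Theorem 1 extends to rules that provide the good with probability one half without being neutral.

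## A Proofs

### A.1 Proof of Lemma 1

Conditioning on $Z=-a$ gives $\partial_aK(a,a')=2\varphi(a)G((a'-\rho a)/\sigma)$. Hence
$$\frac d{dt}K(t,t)=4\varphi(t)G(\alpha t),\qquad \frac d{dt}K(t,-t)=-4\varphi(t)G(t/\alpha).$$
Put $w=e^{-t^2/2}$. Then $dw/dt=-\sqrt{2\pi}\,t\varphi(t)$, and $G(ct)/t=\sqrt{2/\pi}\int_0^cw^{z^2}dz$ for $c>0$. Integrating from $w=0$ yields
$$K(t,t)=1-\frac4\pi\int_0^\alpha\frac{w^{1+z^2}}{1+z^2}dz,\qquad K(t,-t)=-1+\frac4\pi\int_0^{1/\alpha}\frac{w^{1+z^2}}{1+z^2}dz .$$
We have $s_0=K(t,t)$ and $s=(1-\delta)K(t,t)+\delta K(t,-t)$. This proves the two formulas and the strict concavity of $s_0$.

Differentiating,
$$\frac\pi2s'(w)=(1-\rho)\int_0^{1/\alpha}w^{z^2}dz-(1+\rho)\int_0^\alpha w^{z^2}dz=\sigma\int_0^1\big(w^{z^2/\alpha^2}-w^{\alpha^2z^2}\big)dz .\tag{A.1}$$
This is negative on $(0,1)$ and zero at both ends. Next,
$$\frac\pi2w^{1-\alpha^2}s''(w)=(1-\rho)\int_\alpha^{1/\alpha}z^2w^{z^2-\alpha^2}dz-2\rho\int_0^\alpha z^2w^{z^2-\alpha^2}dz$$
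is strictly increasing in $w$. So $s''$ changes sign exactly once, from negative to positive.

Finally, the derivative of a Gaussian quadrant probability with respect to the correlation is the joint density at the corner (Plackett, 1954). Writing the correlation as $\sin\vartheta$ gives
$$K(a,a')=G(a)G(a')+\frac2\pi\int_0^{\arcsin\rho}\exp\Big(-\frac{a^2+a'^2-2aa'\sin\vartheta}{2\cos^2\vartheta}\Big)d\vartheta .$$
Averaging this at $(\tau(w),\tau(w'))$ and $(\tau(w),-\tau(w'))$ gives (4.1). ∎

### A.2 Proof of Proposition 1

Let $\mathsf{Inf}_i^{\le d}[g]=\sum_{S\ni i,\,|S|\le d}\widehat g(S)^2$. We use the following special case of Dinur, Mossel and Regev (2009, Theorem 3.1).

> For every $\rho\in(0,1)$ and $\eta>0$ there are $d\in\mathbb N$ and $\kappa>0$, independent of the dimension, with the following property. Let $g_1,g_2$ be $[-1,1]$-valued functions on a cube, with means $G(a_1),G(a_2)$ and with $\mathsf{Inf}_i^{\le d}[g_j]<\kappa$ for all $i,j$. Then $\mathsf E[g_1(x)g_2(y)]\le K(a_1,a_2)+\eta$.

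Fix $\eta$, and call a function *regular* if all these influences are below $\kappa$. We find $J$ by the energy argument in Jones (2016). Let $\mathcal E(g)=\sum_S2^{-|S|}\widehat g(S)^2\le1$. Fixing coordinate $i$ at a random value raises the expected energy by
$$\sum_{S\ni i}2^{-|S|}\widehat g(S)^2\ge2^{-d}\,\mathsf{Inf}_i^{\le d}[g].$$

Start from $J=\{1\}$. If more than an $\eta$ fraction of the restrictions $F_u$ are irregular, add to $J$ one offending coordinate for each of them. This adds at most $2^{|J|}$ coordinates and raises $\mathsf E\,\mathcal E(F_u)$ by at least $\eta\kappa2^{-d}$. The process therefore stops with $|J|$ bounded in terms of $\eta$ and $\rho$ only.

When it stops, $F_u$ and $F_v$ are both regular with probability at least $1-2\eta$. Hence
$$\mathsf E[F(x)F(y)]\le\mathsf EK(h(u),h(v))+5\eta .$$
Let $\eta\to0$ slowly enough that $|J_n|=o(\sqrt n)$. This proves the first claim. If the rule is symmetric outside a set $J$ of size $m$, then every $F_u$ has $\mathsf{Inf}_i^{\le d}\le d/(n-m)$, so that set serves for large $n$.

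For the second claim, suppose that $a=h(u)$ is finite. Then
$$\mathsf E[F_u\zeta]=\mathsf E|\zeta+a|-aG(a)-2\,\mathsf E\big[|\zeta+a|\,\mathbf 1\{F_u\ne\operatorname{sgn}(\zeta+a)\}\big].$$
The variable $\zeta$ converges to $Z$ in Wasserstein distance. So $\mathsf E|\zeta+a|$ converges to $\mathsf E|Z+a|=2\varphi(a)+aG(a)$, uniformly in $a$. If $a$ is infinite, then $\mathsf E[F_u\zeta]=0=2\varphi(a)$.

The agents in $J_n$ contribute $o(\sqrt n)$ to $\mathsf E[F\nu]$. Averaging over $u$ and using $\mathsf E|\nu|/\sqrt n\to\sqrt{2/\pi}$ completes the proof. ∎

### A.3 Proof of Proposition 2 when $\delta\ge(3-\sqrt3)/6$

Here $\rho^2\le1/3$. It follows that $\sigma^2\ge2/3$ and $\alpha>1/2$.

**Step (i): a lower bound for the variance.** Expand the hyperbolic cosine in (4.1) as a power series. This expresses $\operatorname{Var}(B_W)$ as a positive combination of variances of real random variables. Keeping only the first term of the series,
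$$\operatorname{Var}(B_W)\ge\frac2\pi\int_0^{\arcsin\rho}\operatorname{Var}(W^P)\,d\vartheta .$$
For $P\ge1$, Hölder's inequality and the weighted arithmetic–geometric mean inequality give
$$(\mathsf EW^P)^2\le\big((\mathsf EW)^{2P}\big)^{\frac1{2P-1}}\big(\mathsf EW^{2P}\big)^{\frac{2P-2}{2P-1}}\le\frac{(\mathsf EW)^{2P}+(2P-2)\,\mathsf EW^{2P}}{2P-1}.$$
Therefore $\sigma^2\operatorname{Var}(B_W)\ge\mathsf E\Psi(W)-\Psi(\mathsf EW)$, where
$$\Psi(w)=\frac{2\sigma^2}\pi\int_0^{\arcsin\rho}\frac{w^{2P}}{2P-1}\,d\vartheta,\qquad \Psi''(w)=\frac{4\sigma^2}\pi\int_0^{\rho/\sigma}w^{2z^2}dz .$$

It suffices to show that $s''<\Psi''$ on $(0,1)$. Jensen's inequality for $s-\Psi$ then gives $Q(W)\le s(\mathsf EW)\le s(r)$, with equality only if $W=r$.

**Step (ii): reduction to piecewise linear functions.** Define the linear functional
$$\Lambda(g)=\int_0^{1/\alpha}z^2g(z^2)\,dz-\frac1{\alpha^2}\int_0^\alpha z^2g(z^2)\,dz-2(1+\rho)\int_0^{\rho/\sigma}g(1+2z^2)\,dz .$$
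By (A.1),
$$\frac\pi2\,w\,(s''-\Psi'')(w)=(1-\rho)\,\Lambda(a\mapsto w^a).$$
For $0<w<1$ we have $w^a=(\ln w)^2\int_0^\infty(X-a)_+\,w^X\,dX$. So it is enough to show that $D(X):=\Lambda(a\mapsto(X-a)_+)$ is nonpositive for all $X>0$ and negative for small $X$.

**Step (iii): the sign of $D$.** Put $X_0=1+2\rho^2/\sigma^2$, and note that $X_0\le\min\{2,\alpha^{-2}\}$.

For $0<X\le\alpha^2$, we have $D(X)=\frac2{15}(1-\alpha^{-2})X^{5/2}<0$.

For $\alpha^2\le X\le X_0$,
$$D(X)=\ell(X)-\frac{2\sqrt2}3(1+\rho)(X-1)_+^{3/2},\qquad \ell(X)=\frac2{15}X^{5/2}-\frac{\alpha X}3+\frac{\alpha^3}5 .$$
The function $\ell$ is convex and negative at $\alpha^2$. Since $\alpha>1/2$,
$$\ell(1)=-\frac{(1-\alpha)(3\alpha^2+3\alpha-2)}{15}\le-\frac{1-\alpha}{60}.$$
Thus $D<0$ on $[\alpha^2,1]$.

Next let $0\le\xi\le1$. We have $\ell'(1)=(1-\alpha)/3$, and $\ell''\le\sqrt2/2$ on $[1,2]$. Also $\xi/3-\xi^{3/2}\le4/729<1/60$. Hence
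$$\ell(1+\xi)\le(1-\alpha)\Big(\frac\xi3-\frac1{60}\Big)+\frac{\sqrt2}4\xi^2\le\Big(\frac12+\frac{\sqrt2}4\Big)\xi^{3/2}\le\frac{2\sqrt2}3\xi^{3/2}.$$
Thus $D\le0$ on $[1,X_0]$.

Finally, for $X\ge X_0$,
$$D'(X)\le\frac{\alpha^{-3}-\alpha}3-\frac{2\rho(1+\rho)}\sigma=\frac{2\rho}{(1-\rho)\sigma}\Big(\frac23-\sigma^2\Big)\le0 .$$
So $D\le0$ there as well. ∎

### A.4 Proof of Proposition 2 when $r\le1/2$

By Appendix A.3, we may assume that $\rho\ge\rho_0:=1/\sqrt3$. Put $\lambda=\rho/\sigma^2$ and $\tau=\tau(r)$. Then $\tau\ge\tau_0:=\sqrt{2\ln2}>1$.

**Step (i): two-point laws.** Any law with mean at least $r$ is a mixture of point masses in $[r,1]$ and two-point laws with mean $r$. To see this, pair the mass below $r$ with the fraction of the mass above $r$ that balances it.

Since $Q$ is convex in the law and $s$ is strictly decreasing, it suffices to prove $Q(W)<s(r)$ in the following case. The variable $W$ takes values $w_1>r>w_2$ with probabilities $p$ and $q=1-p$, and has mean $r$.

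Using $s(w)=\rho s_0(w)+(1-\rho)\|B_w\|^2$, we can write
$$Q(W)=\rho\,\mathsf Es_0(W)+(1-\rho)\big(\|\mathsf EB_W\|^2-\rho\operatorname{Var}(B_W)\big).$$
Since $s_0$ is strictly concave, it is enough to bound the last bracket by $\|B_r\|^2$.

Let $t_1=\tau(w_1)<\tau<t_2=\tau(w_2)$, and put $I=B_{w_1}-B_{w_2}$ and $I_-=B_r-B_{w_2}$. Then
$$\|\mathsf EB_W\|^2-\rho\operatorname{Var}(B_W)-\|B_r\|^2=2\langle B_{w_2},pI-I_-\rangle+\Big(p(p-\rho q)\|I\|^2-\|I_-\|^2\Big).\tag{A.2}$$
We show that both terms on the right are nonpositive.

**Step (ii): the first term.** This term vanishes if $w_2=0$. Otherwise let $U(z)=\mathsf E[B_{w_2}(Z')\mid Z=z]$. Then $U$ is odd, and $U'(z)$ is a positive multiple of $e^{-\rho\lambda z^2/2}\cosh(\lambda t_2z)$. Hence
$$(\ln U')'(z)=\lambda\big(t_2\tanh(\lambda t_2z)-\rho z\big).$$
The right side is concave for $z\ge0$ and zero at $z=0$. It is nonnegative at $z=t_2$, because $t_2>1$ and $\lambda\ge\operatorname{artanh}\rho$. So $U$ is convex on $[0,t_2]$, and $U(z)/z$ is nondecreasing there.

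The function $pI-I_-$ is odd. On the positive axis it equals $p$ on $(t_1,\tau)$, equals $-q$ on $(\tau,t_2)$, and is zero elsewhere. Its integral against $z\varphi(z)$ is proportional to $p(w_1-r)-q(r-w_2)=0$. Therefore
$$\langle B_{w_2},pI-I_-\rangle=2\int_{t_1}^{t_2}\Big(\frac{U(z)}z-\frac{U(\tau)}\tau\Big)(pI-I_-)(z)\,z\varphi(z)\,dz\le0 .$$

**Step (iii): comparing the two norms.** Let $\mu$ be the measure with density $e^{-z^2/(2(1+\rho))}$. Writing out the joint density of $(Z,Z')$ gives
$$\|I\|^2=\frac1{\pi\sigma}\iint_{(t_1,t_2)^2}e^{-\lambda(z-z')^2/2}\big(1-e^{-2\lambda zz'}\big)\,d\mu(z)\,d\mu(z').$$
The same formula on $(\tau,t_2)^2$ gives $\|I_-\|^2$.

Let $c=\mu(\tau,t_2)/\mu(t_1,t_2)$, and define $\Theta:(t_1,t_2)\to(\tau,t_2)$ by $\mu(\Theta z,t_2)=c\,\mu(z,t_2)$. Clearly $\Theta z\ge z$. The derivative $\Theta'(z)$ is the ratio of the hazard rates of $\mu|_{(t_1,t_2)}$ at $z$ and at $\Theta z$. The density is log-concave, so the hazard rate is increasing and $0<\Theta'\le1$.

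Thus $\Theta$ moves any two points to the right and closer together. This increases both factors of the integrand, so a change of variables gives
$$\|I_-\|^2\ge c^2\|I\|^2 .$$
It remains to prove that $c^2\ge p(p-\rho q)$.

**Step (iv): reduction to one variable.** Put $\xi=q/p=(w_1-r)/(r-w_2)$. Then $p(p-\rho q)=(1-\rho\xi)/(1+\xi)^2$, so we may assume that $\rho\xi<1$.

In the coordinate $w=e^{-z^2/2}$, the measure $\mu$ has density $\psi=e^{\omega z^2/2}/z$, where $\omega=\rho/(1+\rho)$. Let $\beta$ be the average of $\psi$ over $w\in[r,w_1]$, divided by its average over $w\in[w_2,r]$. Then $1/c=1+\xi\beta$, and the required inequality is
$$\beta\le\Gamma_\rho(\xi):=1+\frac{1+\xi}{\xi}\Big((1-\rho\xi)^{-1/2}-1\Big).\tag{A.3}$$
The power series of $\Gamma_\rho(\xi)$ has positive coefficients. So it increases in both $\rho$ and $\xi$, and $\Gamma_\rho(0)=1+\rho/2$.

Let $\omega_0=\rho_0/(1+\rho_0)\le\omega$. Define
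$$\chi(z)=\frac{e^{(\omega_0z^2-1)/2}}{\sqrt{\omega_0}\,z}\quad\text{for }z\le\omega_0^{-1/2},\qquad \chi(z)=1\quad\text{otherwise}.$$
Then $\chi\ge1$ is nonincreasing in $z$, and $\psi/\chi$ is nondecreasing in $z$. Hence $\beta$ is at most the average of $\chi$ over $w\in[r,w_1]$.

Let $w'=\min\{1,\frac12+w_1-r\}$. Since $r\le1/2$, passing from $[r,w_1]$ to $[\frac12,w']$ weakly raises both endpoints, and so does not lower the average of $\chi$. Also $\xi\ge2(w_1-r)\ge2w'-1$. Writing $w'=e^{-t^2/2}$, we see that (A.3) follows from
$$\frac{\int_t^{\tau_0}e^{-z^2/(2(1+\rho_0))}\,dz}{\sqrt{e\,\omega_0}\,\big(e^{-t^2/2}-\frac12\big)}\le\Gamma_{\rho_0}\big(2e^{-t^2/2}-1\big)\qquad\text{for }0\le t<\tau_0 .\tag{A.4}$$

**Step (v): verification of (A.4).** The left side is the average of $\chi$ over $[\frac12,w']$, so both sides decrease in $t$. On any interval it therefore suffices to compare the left side at the left endpoint with the right side at the right endpoint. Five intervals are enough. The integrals below are evaluated from the alternating series of the exponential.

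| Interval for $t$ | Integral at left endpoint, at most | Left side, at most | Right side, at least |
|---|---|---|---|
| $[0,\,0.05]$ | 1.0256 | 2.06 | 2.07 |
| $[0.05,\,0.2]$ | 0.9756 | 1.97 | 2.01 |
| $[0.2,\,0.4]$ | 0.8264 | 1.73 | 1.86 |
| $[0.4,\,0.8]$ | 0.6322 | 1.50 | 1.52 |
| $[0.8,\,\tau_0)$ | 0.2765 | 1.23 | 1.28 |

This proves (A.4). Hence the second term of (A.2) is nonpositive, and the proof is complete. ∎
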